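# Balanced splitting on dynamic weighted intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval splitting problem asks for $k$ points that cut a line into segments so that the largest total weight of the intervals meeting one segment is minimized. We study how fast the optimal value can be maintained under insertions and deletions. For at most $n$ intervals with polynomially bounded integer weights, we maintain it exactly in $\tilde O(n^{2/3})$ time per operation, and within a factor $1+\varepsilon$ in $\tilde O(\varepsilon^{-2})$ time. Both exponents are optimal, even for unit weights, unless satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search. For real weights we give an exact structure with $\tilde O(n^{4/5})$ expected time per operation.

**Keywords:** Interval splitting; Dynamic data structures; Conditional lower bounds; Temporal databases

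## 1. Introduction

We ask how quickly the value of an optimal splitting can be recomputed when an interval is inserted or deleted.

Let $\mathcal I$ be a set of closed intervals $[l,r]$, $l<r$, with non-negative weights. Endpoints may coincide. Points $x_1<\dots<x_k$, called *splitters*, cut the line into $k+1$ open segments. The *cost* of a segment is the total weight of the intervals that meet it. We write $C_{opt}(k)$ for the minimum, over all choices of $k$ splitters, of the largest segment cost.

In the *dynamic interval splitting* problem, an *update* inserts or deletes one interval, and a *query* specifies $k$ and asks for $C_{opt}(k)$. Only the value is requested, since listing the splitters takes time $k$. Throughout, $n\ge2$ is a known upper bound on $|\mathcal I|$. Weights are either real numbers or integers in $[0,W]$. Comparisons of coordinates and arithmetic on weights take constant time. The notation $\tilde O$ hides factors polylogarithmic in $n$ and, for integer weights, in $W$.

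The static problem was solved in $O(n\log n)$ time by Le et al. [11] for unit weights and by Cao et al. [4] for real weights. Running their greedy test on a search tree with prefix sums answers a query in $\tilde O(k)$ time for integer weights. We know of no earlier structure whose update and query times are sublinear in $n$ for all $k$. We prove the following.

- For integer weights, updates and exact queries take $\tilde O(n^{2/3})$ time. If a factor $1+\varepsilon$ is allowed, they take $\tilde O(\varepsilon^{-2})$ time. Both bounds are deterministic and worst-case.
- Under Hypothesis 1 below, neither exponent can be lowered. This holds even if all weights are 1 and $k$ never changes.
- For real weights, updates and exact queries take $\tilde O(n^{4/5})$ expected time. We do not know whether this exponent is optimal.

A *formula* is a binary tree of AND and OR gates with literals at the leaves. Its *size* is its number of leaves.

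**Hypothesis 1.** *There is no $\gamma>0$ for which satisfiability of formulas with $N$ variables and size at most $2^{\gamma N}$ can be decided in $O(2^{(1-\gamma)N})$ time.*

### 1.1. Applications and related work

In a temporal database [11], an interval is the lifetime of a record and a segment is the period assigned to one machine. Records are added and corrected, so it is natural to monitor the best load that a repartitioning could achieve.

For disjoint intervals the static problem is min-max path partitioning, which can be solved in linear time [8]. The closest dynamic result is due to Gawrychowski and Pokorski [9], who maintain the optimum of interval scheduling in $\tilde O(n^{1/3})$ amortized time. Both works let a greedy algorithm jump over preprocessed blocks, as we do. Our problem has an additional difficulty: one long interval reduces the room left in every segment that it spans.

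Formula satisfiability was proposed as a basis for lower bounds by Abboud et al. [1]. They point out that a deterministic $O(2^{(1-\gamma)N})$ time algorithm for formulas of size $2^{o(N)}$ would imply that $\mathsf{E}^{\mathsf{NP}}$ has no formulas of size $2^{o(N)}$. We do not assume the Strong Exponential Time Hypothesis, which is contradicted by the algorithms for bounded-width CNF announced in 2026 (see [10]). To our knowledge, those algorithms do not extend to general formulas.

Several of our tools are known. Tracking greedy jumps in a changing forest while the capacity grows is programming-contest folklore. Lemma 2 uses offline contraction in the manner of Eppstein [6]. Storing transition tables in a balanced tree is standard for dynamic word problems [7]. Evaluating formulas by order-preserving maps is close to the work of Barrington et al. [3], and feeding partial assignments to a data structure through updates follows [2].

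### 1.2. Our approaches

The behavior of the greedy algorithm inside a block of $B$ endpoints depends on the rest of the input only through its entry point and one number, which has $O(B^2)$ critical values. Preprocessing all of them gives update time $\tilde O(B^2)$ and decision time $\tilde O(n/B)$. For the approximation, we round weights along a search tree so that the greedy algorithm becomes an automaton with $\tilde O(\varepsilon^{-2})$ states.

Our main contribution is to show that these quadratic costs are conditionally unavoidable. We build instances in which the greedy splitters follow an arithmetic progression $x,x+\sigma,x+2\sigma,\dots$, where long intervals control $\sigma$. A segment can detect that both of its ends are congruent to $a$ modulo a prime $p$, which happens exactly when $p\mid\sigma$ and $x\equiv a\pmod p$. By the Chinese remainder theorem, a progression with difference about $S$ can therefore carry almost $2\log_2 S$ bits that can be read anywhere on the line. Small displacements of the splitters then evaluate a formula on these bits.

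Section 2 recalls the greedy algorithm. Sections 3 and 4 give the data structures, and Section 5 proves the lower bound.

## 2. Preliminaries

We assume $\mathcal I\neq\emptyset$. For $x\in[-\infty,+\infty]$, let $L(x)$ be the weight of the intervals with $l<x$, and let $R(x)$ be the weight of those with $r\le x$. The segment $(x,y)$ has cost $L(y)-R(x)$.

A *profile* is a sequence $(L_0,R_0),\dots,(L_m,R_m)$ that is non-decreasing in both coordinates. A *chain* with $t$ steps is a sequence $0=i_0<\dots<i_t=m$. A step from $i$ to $j$ costs $L_j-R_i$, and the cost of a chain is that of its most expensive step.

Sort the endpoints of $\mathcal I$ as $e_1,\dots,e_m$, putting right endpoints first in case of ties. Let $L_i$ and $R_i$ be the total weights of the left and of the right endpoints among $e_1,\dots,e_i$. This is the *profile of $\mathcal I$*, and it satisfies $L_i\ge R_i$. The following lemma restates an observation of [4,11].

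**Lemma 1.** *$C_{opt}(k)$ is the minimum cost of a chain with at most $k+1$ steps in the profile of $\mathcal I$.*

**Proof.** The endpoints counted by $L(x)$ and $R(x)$ form a prefix $e_1,\dots,e_i$, so $(L(x),R(x))=(L_i,R_i)$. Replacing splitters by these indices and dropping repetitions gives a chain of no larger cost.

Conversely, for each inner index $i$ of a chain, put a splitter $x$ at the coordinate of $e_i$. Then $L(x)\le L_i$ and $R(x)\ge R_i$, so each segment costs no more than some step. Additional splitters do not increase the largest cost. □

For a profile and a *capacity* $c$, let $\mathrm{next}(i)$ be the largest $j\ge i$ such that $j=i$ or $L_j-R_i\le c$. The *greedy walk* is $0,\mathrm{next}(0),\mathrm{next}(\mathrm{next}(0)),\dots$. It is *stuck* at $i<m$ if $\mathrm{next}(i)=i$. The function $\mathrm{next}$ is non-decreasing, so by induction the walk is never behind a chain of cost at most $c$. This gives the following.

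**Observation 1.** *A chain with at most $t$ steps and cost at most $c$ exists if and only if the greedy walk reaches $m$ within $t$ steps.*

For a given $k$, we call $c$ *feasible* if $C_{opt}(k)\le c$.

## 3. The decision problem

A *decision query* specifies $k$ and $c$ and asks whether $c$ is feasible. In this section the weights may be real.

### 3.1. The data structure

We need the following lemma, whose proof is deferred to Section 3.2.

**Lemma 2.** *Let $G_0,\dots,G_E$ be rooted forests on the same $s$ numbered vertices, in which every parent has a larger number than its children. Suppose that $G_t$ arises from $G_{t-1}$ by setting or removing the parent of one vertex. After $O((s+E)\log^2(s+E))$ preprocessing time, the root and depth of any vertex in any $G_t$ can be found in $O(\log(s+E))$ time.*

Fix an integer $1\le B\le n$. We divide the sorted endpoints into *blocks* of between $B$ and $3B$ consecutive endpoints, allowing fewer if there is only one block. The blocks are kept in a balanced search tree. An underfull block is merged with a neighbor, and an overfull block is halved. Thus an update changes $O(1)$ blocks.

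Consider a block $e_{a+1},\dots,e_b$. For $a\le i<j\le b$, define
$$\theta(i,j)=(L_j-L_a)-(R_i-R_a).$$
With indices taken relative to $a$, these values depend only on the contents of the block. Moreover, $L_j-R_i\le c$ if and only if $\theta(i,j)\le z$, where $z=c-(L_a-R_a)$.

Define a forest on $\{a,\dots,b-1\}$ in which $i$ has parent $\mathrm{next}(i)$ if $i<\mathrm{next}(i)<b$, and is a root otherwise. This forest is determined by $z$. Sort the values $\theta(i,j)$, breaking ties by increasing $j$. When $z$ increases to $\theta(i,j)$, vertex $i$ receives parent $j$, or becomes a root if $j=b$. We store the local prefix sums, the sorted values, and the structure of Lemma 2 for these $O(B^2)$ changes. An update rebuilds this information for the blocks that changed.

A decision query scans the blocks from left to right and accumulates $L_a$ and $R_a$. On entering a block, we know the current index $i$ of the greedy walk, the value $R_i$, and the number of steps taken. We maintain the invariant $i\le a\le\mathrm{next}(i)$, starting with $i=0$. There are two cases.

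1. If $L_b-R_i\le c$, the invariant already holds for the next block.
2. Otherwise $a\le\mathrm{next}(i)<b$, and we find $\mathrm{next}(i)$ by binary search. Unless the walk is stuck, we take this step. We then locate $z$ among the sorted values and jump to the root $i'$ in the corresponding forest, adding the depth to the step count. If $L_b-R_{i'}\le c$, the invariant is restored. If not, the walk is stuck at $i'$.

After the last block, one more step reaches $m$, and Observation 1 gives the answer. Each block takes $O(\log n)$ time. We have proved the following.

**Theorem 1.** *For real weights and any integer $1\le B\le n$, updates can be performed in $O(B^2\log^2n)$ time and decision queries answered in $O((n/B)\log n)$ time, both in the worst case.*

### 3.2. Proving Lemma 2

Build a balanced binary tree with leaves $0,\dots,E$. For a node $\mu$ with leaf range $[u,v]$, let $V_\mu$ be the set of vertices whose parents are modified by changes $u+1,\dots,v$. The *$\mu$-path* from a vertex follows parents until it reaches a vertex of $V_\mu$ or a root. This path is the same in $G_u,\dots,G_v$. If $\mu$ is the leaf $t$, then $V_\mu$ is empty, so the $\mu$-path answers a query in $G_t$.

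At the top node we tabulate the end and length of the path from every vertex. At a node $\mu$ with parent $\mu'$, we tabulate them only for the vertices of $V_{\mu'}$. If a path ends in $V_\mu$, we also record the rank of its end in $V_\mu$, which serves as an index into the children's tables. There are $O(s+E\log(s+E))$ entries in total.

Since $V_\mu\subseteq V_{\mu'}$, the $\mu$-path from any vertex begins with its $\mu'$-path. If the latter ends in $V_{\mu'}$, the remainder is in the table of $\mu$. Otherwise it ends at a root and there is no remainder. Hence any $\mu$-path can be evaluated with one lookup per level.

We fill the tables from the top down, and each table in decreasing order of vertices. If $j\in V_\mu$ or $j$ is a root of $G_u$, its path is empty. Otherwise we find its parent $j'>j$ in $G_u$ by binary search among the changes of $j$, and evaluate the $\mu$-path from $j'$. This uses only entries that are already filled. Each entry takes $O(\log(s+E))$ time, as required. □

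## 4. The optimization problem

### 4.1. Computing the optimal objective value

For integer weights, we take $B=\lceil n^{1/3}\rceil$ in Theorem 1 and do a binary search on $\{0,\dots,nW\}$. For real weights, we combine sampling with the following result, which was also used in [4].

**Lemma 3** ([5])**.** *Suppose that feasibility can be tested in time $T$ and that every value above a feasible value is feasible. The smallest feasible entry in $M$ sorted arrays of length $K$, with constant-time access to entries, can be found in $O((M+T)\log(MK))$ time.*

Take $B=\lceil n^{2/5}\rceil$. At the start of a query, one scan of the blocks makes every pair $(L_i,R_i)$ accessible in $O(\log n)$ time. For $0\le i<m$, let *row $i$* be the sorted array $(L_j-R_i)_{j>i}$, padded in front with entries $-1$ to length $m+1$.

We maintain an infeasible value $c^-$ and a feasible value $c^+$. A row is *open* if it has an entry strictly between them. Sample $s=\lceil n^{4/5}\rceil$ rows independently and uniformly, and add row 0, whose last entry is feasible. Initially, let $c^+$ be the smallest feasible entry of these rows and $c^-$ their largest infeasible entry. Lemma 3 and one binary search per row find both in $\tilde O(n^{4/5})$ time.

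Order all rows by their smallest feasible entry, putting rows without one last. A row with a feasible entry below $c^+$ precedes all sampled rows. The expected number of such rows is therefore at most
$$\sum_{t=1}^m(1-t/m)^s\le m/s.$$
The same argument applies to infeasible entries above $c^-$. So the expected number of open rows is $O(n^{1/5})$.

We now proceed in rounds. In each round we run the procedure of Section 3.1 twice, once allowing steps of cost at most $c^-$ and once allowing steps of cost strictly less than $c^+$. If the second walk fails to reach $m$ within $k+1$ steps, then $C_{opt}(k)=c^+$ and we stop.

Otherwise the two walks have different outcomes. Consider the first block after which they differ in index, in step count, or in being stuck. Retracing this block step by step finds an index $i$ at which the two values of $\mathrm{next}(i)$ differ. Row $i$ is then open. A binary search in it, with $O(\log n)$ decision queries, tightens $c^-$ and $c^+$ until it is no longer open.

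A round takes $\tilde O(n/B+B)=\tilde O(n^{3/5})$ time, and no row reopens. This yields the following bounds.

**Theorem 2.** *(a) For integer weights in $[0,W]$, there is a deterministic structure with worst-case update time $O(n^{2/3}\log^2n)$ that computes $C_{opt}(k)$ for any $k$ in $O(n^{2/3}\log n\log(nW))$ time.*

*(b) For real weights, there is a structure with worst-case update time $\tilde O(n^{4/5})$ that computes $C_{opt}(k)$ for any $k$, always correctly, in $\tilde O(n^{4/5})$ expected time.*

### 4.2. Approximating the optimal objective value

Let the weights be integers and let $0<\varepsilon\le1$. Store $e_1,\dots,e_m$ in the leaves of an AVL tree, and let $H=O(\log n)$ be a fixed bound on its number of levels. Put $Q=H+\lceil4H/\varepsilon\rceil$. For a node $v$, let $\lambda(v)$ and $\rho(v)$ be the total weights of the left and of the right endpoints in its subtree.

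For each *scale* $\eta=1,2,4,\dots,2^{\lceil\log_2(nW)\rceil}$, define
$$\lambda'(v)=\lfloor\lambda(v)/\eta\rfloor-\sum_{u\text{ child of }v}\lfloor\lambda(u)/\eta\rfloor\ \ge0,$$
and define $\rho'(v)$ in the same way. List all nodes in postorder. The prefix sums $(L'_p,R'_p)$ of $\lambda'$ and $\rho'$ form a profile. Let $C_\eta(k)$ be the minimum cost of a chain with at most $k+1$ steps in it.

**Lemma 4.** *We have $|C_\eta(k)-C_{opt}(k)/\eta|\le H$ and $C_1(k)=C_{opt}(k)$. Also, $L'_p-R'_p\ge-H$ for every $p$.*

**Proof.** The first $p$ nodes in postorder form at most $H$ complete subtrees, whose leaves are a prefix $e_1,\dots,e_{i(p)}$. The sum of $\lambda'$ telescopes within each subtree, so
$$L_{i(p)}/\eta-H\le L'_p\le L_{i(p)}/\eta .$$
The same holds for $R'_p$, and there is no error when $\eta=1$. The map $p\mapsto i(p)$ is non-decreasing and onto $\{0,\dots,m\}$. Chains can thus be transferred in either direction, by dropping repetitions or by choosing preimages, and the scaled cost of a step changes by at most $H$. The last claim follows from $L_i\ge R_i$. □

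Fix an integer capacity $c\in[0,Q]$. We simulate the greedy walk in the rounded profile by reading the nodes in postorder. After $p$ nodes, the walk is at an index $i\le p\le\mathrm{next}(i)$, and its *state* is
$$(s,t)=\bigl(c-(L'_p-R'_p),\ c-(L'_p-R'_i)\bigr).$$
The initial state is $(c,c)$. By Lemma 4, $0\le t\le s\le Q+H$. The next node, with values $\lambda'$ and $\rho'$, is processed as follows.

1. If $\lambda'\le t$, the new state is $(s-\lambda'+\rho',\,t-\lambda')$.
2. If $t<\lambda'\le s$, the walk steps to $p$, and the new state is $(s-\lambda'+\rho',\,s-\lambda')$.
3. If $\lambda'>s$, the walk gets stuck at $p$.

One last step follows the final node. Note that these rules do not involve $c$.

For every node, scale, and state in $\{0,\dots,Q+H\}^2$, we store the result of reading the node's subtree. This is a final state and a step count, or "failure" if the run gets stuck or leaves the state range. The table of a node is obtained in $O(Q^2)$ time by composing its children's tables and then applying its own rule. An update, including rotations, changes the subtrees of $O(\log n)$ nodes, and we recompute their tables from the bottom up.

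Binary search on $c$ in the root table finds $C_\eta(k)$ or shows that it exceeds $Q$. To answer a query, we take the smallest $\eta$ with $C_\eta(k)\le Q$. It exists because $C_\eta(k)\le1$ at the largest scale. If $\eta=1$, we return the exact value.

Otherwise we return $\eta(C_\eta(k)+H)$, which lies between $C_{opt}(k)$ and $C_{opt}(k)+2H\eta$. Since $C_{\eta/2}(k)>Q$, Lemma 4 gives $2C_{opt}(k)/\eta>Q-H\ge4H/\varepsilon$. Hence $2H\eta<\varepsilon C_{opt}(k)$, and we obtain the next theorem.

**Theorem 3.** *For integer weights in $[0,W]$ and $0<\varepsilon\le1$, there is a deterministic structure with worst-case update time $O(\varepsilon^{-2}\log^3n\log(nW))$ that returns, for any $k$, a value in $[C_{opt}(k),(1+\varepsilon)C_{opt}(k)]$ in $O(\log(n/\varepsilon)\log(nW))$ time.*

## 5. The lower bound

We first describe the computations that a splitting instance can carry out. A *program* is a list of instructions acting on one register $f\in\{0,\dots,F-1\}$, where $F\ge2$. Its input consists of integers $0\le x<\sigma$ and the settings of some switches. There are three kinds of instructions.

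- $\mathrm{Set}(u,v,w)$, with $u\le w\le v$: if $u\le f\le v$, replace $f$ by $w$.
- $\mathrm{Test}(w,p,a)$, with $w\ge1$: if $f=w$, $p\mid\sigma$, and $x\equiv a\pmod p$, replace $f$ by $w-1$.
- $\mathrm{Switch}(w)$, with $w\ge1$: if $f=w$ and the switch of this instruction is on, replace $f$ by $w-1$.

The register starts at 1, and the program *accepts* if it ends at 0. The next lemma is proved in Section 5.2.

**Lemma 5.** *Given a program with $z\ge1$ instructions and integers $1\le S_0\le S$, put $c=2F(S+1)$. One can construct an integer $k$ and, for every input with $S_0\le\sigma\le S$, a set of $O(FzS^2/S_0)$ unit-weight intervals such that:*

1. *$C_{opt}(k)>c$ if and only if the program accepts the input;*
2. *flipping a switch takes one update;*
3. *with the switches fixed, and starting from any input, the inputs $(\sigma,0),\dots,(\sigma,\sigma-1)$ can be visited in order with $O(FS)$ updates in total.*

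*The initial set is computable in time polynomial in this size bound, and each update in time polylogarithmic in it.*

### 5.1. Reducing from formula satisfiability

Fix a rational $0<\beta\le1/3$ and $0<\delta<2\beta$. Suppose that a data structure receives $k$, an integer $c\le n^\beta$, and a set of unit-weight intervals, and reports after each update whether $c$ is feasible. Suppose that it uses polynomial preprocessing time and $O(n^{2\beta-\delta})$ amortized time per update. We use it to refute Hypothesis 1.

Put $d=\lceil3/\delta\rceil$, and let $\gamma>0$ be a small constant to be chosen below. Let $\varphi$ be a formula with $N$ variables and size $h\le2^{\gamma N}$, where $N$ is large. Put $q=\lceil\gamma N\rceil$ and $b=2^q$, so that $h\le b$.

*Encoding assignments.* Form $d$ disjoint *groups* of $2q$ variables each, and call the remaining variables *free*. Divide the $db$ smallest primes greater than $b$ into sets $\mathcal P_1,\dots,\mathcal P_d$ of size $b$. By Chebyshev's bound, the largest of these primes, $p_{\max}$, is $O(b\log b)$. Put $S_0=b^d$ and $S=p_{\max}^d$.

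Identify the $b^2$ assignments of group $j$ with the pairs $(p,a)$, where $p\in\mathcal P_j$ and $0\le a<b$. We encode an assignment $(p_1,a_1),\dots,(p_d,a_d)$ of all groups by $\sigma=p_1\cdots p_d$ and the unique $x\in[0,\sigma)$ with $x\equiv a_j\pmod{p_j}$ for all $j$. For any pair $(p,a)$ of group $j$,
$$p\mid\sigma\ \text{ and }\ x\equiv a\ (\mathrm{mod}\ p)\quad\Longleftrightarrow\quad(p,a)=(p_j,a_j).\tag{1}$$
An assignment of the free variables will be encoded by switches.

**Lemma 6.** *Let $\psi$ be a subformula of $\varphi$ with size $h'$ and depth $D$, and let $v-u\ge2D+1$. There is a list $\Pi(\psi,u,v)$ of $O(h'b^2)$ instructions, with at most $h'$ switches, that acts as follows on encoded assignments. It fixes every register value outside $[u,v]$. It sends every value in $[u,v]$ to $u$ if $\psi$ is true, and to $v$ if $\psi$ is false.*

**Proof.** Every list begins with $\mathrm{Set}(u,v,u+1)$.

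Suppose that $\psi$ is a literal. If its variable is in group $j$, append $\mathrm{Test}(u+1,p,a)$ for every pair of that group that makes $\psi$ true. If its variable is free, append one instruction $\mathrm{Switch}(u+1)$, whose switch is on exactly when $\psi$ is true. Finish with $\mathrm{Set}(u+1,v,v)$. Correctness follows from (1).

Otherwise $\psi$ has children $\psi_1$ and $\psi_2$. Write $\Pi_i=\Pi(\psi_i,u+1,v-1)$, $\mathrm{Down}=\mathrm{Set}(u,u+1,u)$, and $\mathrm{Up}=\mathrm{Set}(v-1,v,v)$. Append
$$\Pi_1,\ \mathrm{Down},\ \Pi_2,\ \mathrm{Down},\ \mathrm{Up}\qquad\text{for an OR gate,}$$
$$\Pi_1,\ \mathrm{Up},\ \Pi_2,\ \mathrm{Down},\ \mathrm{Up}\qquad\text{for an AND gate.}$$
If $\psi_1$ decides the gate, the instruction after $\Pi_1$ moves the register to the correct end of $[u,v]$, where it stays. Otherwise the register remains in $[u+1,v-1]$, and $\Pi_2$ determines the result. □

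Take $F=2h+1$. Our program consists of $b^{2d}$ copies of
$$\Pi(\varphi,1,2h),\ \mathrm{Set}(0,1,0),$$
each with its own switches. A copy preserves the value 0, and it sends a nonzero value to 0 exactly when its assignment satisfies $\varphi$. Thus the program accepts if and only if the assignment encoded by $(\sigma,x)$, completed by the free assignment of some copy, satisfies $\varphi$.

*The algorithm.* Apply Lemma 5 with $z=O(b^{2d+3})$. For large $N$ we have $c\le b^{d+2}$, and the number of intervals is
$$O(b^{3d+4}\log^{2d}b)\le b^{3(d+2)}.$$
We may therefore use the data structure with $n=\lceil b^{(d+2)/\beta}\rceil$.

Divide the $2^N/b^{2d}$ assignments of the free variables into $2^N/b^{4d}$ batches of size $b^{2d}$. For each batch, set the switches so that every copy holds one of its assignments. Then, for each of the $b^d$ possible products $\sigma$, run through all $x\in[0,\sigma)$, reading the answer whenever $(\sigma,x)$ encodes an assignment. The formula is satisfiable if and only if one of these answers is "infeasible".

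A batch takes $O(hb^{2d}+b^dFS)=O(b^{2d+2})$ updates. Since $\delta(d+2)/\beta\ge9$, each takes amortized time
$$O(n^{2\beta-\delta})=O\bigl(b^{2d+4-\delta(d+2)/\beta}\bigr)=O(b^{2d-5}).$$
The total time is therefore $n^{O(1)}+O(2^N/b^3)$. Choose $\gamma\le1/2$ so small that, for large $N$, we have $4dq\le N$ and the first term is at most $2^{N/2}$. The algorithm then runs in $O(2^{(1-\gamma)N})$ time. This establishes our main result.

**Theorem 4.** *Assume Hypothesis 1, and let $0<\beta\le1/3$ be rational and $\delta>0$. No data structure with polynomial preprocessing time and $O(n^{2\beta-\delta})$ amortized update time can maintain whether $C_{opt}(k)\le c$. This holds even if all weights are 1 and the integers $k$ and $c\le n^\beta$ are given at the start.*

For unit weights and $\varepsilon=n^{-\beta}/2$, a $(1+\varepsilon)$-approximation distinguishes $C_{opt}(k)\le c$ from $C_{opt}(k)\ge c+1$. So the exponents in Theorems 2(a) and 3 are both optimal, in the following sense.

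**Corollary 1.** *Assume Hypothesis 1 and let $\delta>0$. Even with unit weights and polynomial preprocessing time, no structure supports updates and exact queries in $O(n^{2/3-\delta})$ amortized time. Likewise, for $\varepsilon=n^{-\beta}/2$ with rational $0<\beta\le1/3$, none supports updates and $(1+\varepsilon)$-approximate queries in $\varepsilon^{-2+\delta}n^{o(1)}$ amortized time.*

The updates in the reduction do not depend on the answers. By taking majorities over $O(N)$ independent copies, the same bounds apply to bounded-error randomized structures under the randomized form of Hypothesis 1.

### 5.2. Proving Lemma 5

Put $A=2F$ and $Z=(3z+1)S$, so that $c=A(S+1)$. Number the instructions from 0. The *zone* of instruction $t$ is the set of integers in $[(3t+1)S,(3t+3)S)$. All other integers in $[0,Z)$ are *idle*. Thus each zone is preceded and followed by $S$ idle integers.

*The sites.* Mark a point of the line, called a *site*, for each pair $(P,f)$ with $0\le P<Z$ and $0\le f<F$, in lexicographic order. The sites divide the line into *gaps*, including an unbounded first gap and an unbounded last gap. In each gap we reserve one point for left endpoints and a point to its right for right endpoints.

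We define maps $g_P$ on the register values and indicators $\alpha(P),\omega(P,f)\in\{0,1\}$. By default $g_P$ is the identity and the indicators are 0. The exceptions are as follows.

- In the zone of a Set instruction, $g_P$ is the map performed by that instruction.
- In the zone of $\mathrm{Test}(w,p,a)$, we put $\alpha(P)=\omega(P,w)=1$ whenever $P\equiv a\pmod p$.
- In the zone of $\mathrm{Switch}(w)$, we put $\omega(P,w)=1$.

Now let
$$\hat L(P,f)=A(P+1)+2f+\omega(P,f),\qquad \hat R(P,f)=AP+2g_P(f)+1-\alpha(P).$$
Each $g_P$ is non-decreasing, and
$$AP\le\hat R(P,f)<A(P+1)\le\hat L(P,f)<A(P+2).$$
Hence $\hat L$ and $\hat R$ are non-decreasing along the sites, and $\hat R<\hat L$.

*The intervals.* For $j=1,\dots,A(Z+1)$, create a *core interval*. It starts in the gap just before the first site with $\hat L\ge j$, and it ends in the gap just before the first site with $\hat R\ge j$. If either site does not exist, we use the last gap instead. Exactly $\hat L(P,f)$ core intervals start before the site $(P,f)$, and exactly $\hat R(P,f)$ end before it.

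Given an input, let $y$ be the largest integer below $Z$ with $y\equiv x\pmod\sigma$. Both $x$ and $y$ are idle. Add the following *control intervals*:

- (a) $A(S-\sigma)$ intervals from the first gap to the last gap;
- (b) $A(\sigma-x)-2$ intervals within the first gap;
- (c) $A(y+\sigma-Z)+3$ intervals within the last gap;
- (d) for each switch that is on, one interval within the gap just before the first site of its zone.

The core and control intervals form the *main part*. We first count the segments of cost at most $c$ that the main part needs on its own.

*The greedy walk.* We may assume that all splitters are at sites. Indeed, a splitter lying before the reserved right point of its gap can be moved to the left end of the gap. This leaves $R(\cdot)$ unchanged and does not increase $L(\cdot)$. Any other splitter in the gap can be moved to its right end, which leaves $L(\cdot)$ unchanged and does not decrease $R(\cdot)$. Repeated splitters and splitters moved to infinity are discarded. So Observation 1 applies to the profile formed by the sites and $\pm\infty$.

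Let $\chi$ denote the number of intervals of type (d) that a segment meets. Substituting the definitions, the cost of a segment minus $c$ equals
$$A(P-x)+2(f-1)+\omega(P,f)+\chi\tag{2}$$
if it runs from $-\infty$ to $(P,f)$,
$$A(P'-P-\sigma)+2(f'-g_P(f))+\omega(P',f')+\alpha(P)+\chi-1\tag{3}$$
if it runs from $(P,f)$ to $(P',f')$, and
$$Ay+3-\hat R(P,f)+\chi\tag{4}$$
if it runs from $(P,f)$ to $+\infty$.

By (2), the first step of the walk ends at $(x,1)$. Now suppose that the walk is at $(P,f)$ and that $P'=P+\sigma<Z$. For a step to a site with first coordinate $P'$, the value $\chi$ does not depend on $f'$. Since $\sigma\le S$, we have $\chi\le1$, and $\chi=1$ forces $P$ to be idle. Hence $\alpha(P)+\chi\le1$.

Expression (3) is positive at the site following $(P',g_P(f))$, if there is one. At $(P',g_P(f))$ itself it is non-positive unless
$$\omega(P',g_P(f))=1\quad\text{and}\quad\alpha(P)+\chi=1.\tag{5}$$
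If (5) holds, then $g_P(f)\ge1$, and (3) is positive at that site but negative one site earlier. Also, (4) is positive because $P<y$. Therefore the walk moves to $(P+\sigma,g_P(f))$, except that the second coordinate is one smaller when (5) holds.

It follows that the first coordinate runs through $x,x+\sigma,\dots,y$. Every zone contains two consecutive terms of this progression, and no step joins two different zones. We check the effect of each zone on the second coordinate.

1. A Set zone applies its map at least once, and this map is idempotent.
2. For a step ending in the zone of $\mathrm{Test}(w,p,a)$, condition (5) says that $f=w$ and that $P$ and $P+\sigma$ both lie in the zone and are congruent to $a$ modulo $p$. Such a pair of terms exists exactly when $p\mid\sigma$ and $x\equiv a\pmod p$. Once the value has dropped to $w-1$, it does not drop again in this zone.
3. For a step ending in the zone of $\mathrm{Switch}(w)$, condition (5) holds exactly when the step enters the zone, the switch is on, and $f=w$.

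No other step changes the second coordinate. So the walk arrives at $(y,f^*)$, where $f^*$ is the final value of the register. There, (4) equals $2-2f^*$. Put $\tau=(y-x)/\sigma+2$. The main part thus needs exactly $\tau$ segments if the program rejects, and $\tau$ segments do not suffice if it accepts.

*Making $k$ independent of the input.* Let $T=\lceil Z/S_0\rceil+2$, so that $\tau\le T$. To the right of the main part place a *wall* of $c$ identical intervals. To the right of the wall place $2T$ disjoint *piles*, each of $c/2$ identical intervals. If $\tau<T$, add one more interval that covers exactly the first $2(T-\tau)$ piles.

A segment of cost at most $c$ that meets the wall meets no other interval. Hence the numbers of segments needed for the main part, the wall, and the piles add up. A covered pile cannot share a segment with another pile, while the uncovered piles fit two to a segment and no more. So the piles need exactly $2(T-\tau)+\tau$ segments. In total, $2T+1$ segments suffice if and only if the program rejects. Taking $k=2T$ proves claim 1.

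*Size and updates.* The number of intervals is $O(AZ+cT)=O(FzS^2/S_0)$. Flipping a switch inserts or deletes one interval of type (d), which proves claim 2.

There are always $O(FS)$ intervals of types (a)–(c), so the input $(\sigma,0)$ can be reached with $O(FS)$ updates. Increasing $x$ by one deletes $A$ intervals of type (b) and may replace the interval covering the piles. It also increases $y$ by one, which inserts $A$ intervals of type (c). The only exception occurs at most once during the sweep, when $y$ falls by $\sigma-1$ and $A(\sigma-1)$ such intervals are deleted. The sweep therefore takes $O(FS)$ updates, which proves claim 3. All intervals are given by explicit formulas, so the stated construction times hold as well. □
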